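# A Short Proof of the Sample Complexity of Distributionally Robust Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the sample complexity theorem of Li, Shi, Zhang and Ziebart for learning discrete pairwise Markov networks by Wasserstein distributionally robust logistic regression. Its existing proof passes through Rademacher complexity, an excess risk bound, and several conversions from risk to parameter error. We give a direct proof based on Jensen's and Bernstein's inequalities. For each parameter, we bound the logistic loss from below by one affine function whose expected slope isolates that parameter. It then suffices to concentrate the coefficients of this function. The argument also covers the Kullback–Leibler estimator. For tolerances up to a constant, it lowers the exponential factor in the model width $\lambda$ from $e^{14\lambda}$ to $e^{8\lambda}$, and to $e^{6\lambda}$ without robustness.

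## 1 INTRODUCTION

A Markov network describes the conditional independencies of a distribution by an undirected graph, and structure learning asks for this graph given i.i.d. samples. A common approach fits a logistic regression at every node and thresholds the weights. Li et al. (2022) made this approach distributionally robust by minimizing the worst-case risk over a ball around the empirical distribution. Their main result, Theorem 3, states that with $n$ variables, alphabet size $k$, width $\lambda$ and radius parameter $\varepsilon_0$,

$$O\big(\lambda^2k^4e^{14\lambda}(\varepsilon_0^2+\ln(nk/\rho))/\omega^4\big)$$

samples suffice to estimate all weights within $\omega$ with probability $1-\rho$.

Their proof imports six lemmas from Wu et al. (2019). A Rademacher bound for the $\ell_{2,1}$ ball gives uniform convergence of the loss, and hence a bound on the excess risk. The excess risk is rewritten as a Kullback–Leibler (KL) divergence and converted to a squared distance between sigmoids. That distance is converted to a parameter error, after showing that the conditioned covariates remain unbiased.

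We show that this chain can be bypassed. The loss is convex, so it has many affine lower bounds, and the slope may be chosen separately at each configuration. With inverse-probability weights as slopes, every row of parameters but one cancels in expectation. The resulting inequality bounds the error of a weight directly, and its random part consists of sample means of fixed bounded functions.

**Contribution.** (1) We prove Theorem 3 of Li et al. (2022) for the same estimator and every $\omega>0$. The only probabilistic result quoted is the scalar Bernstein inequality. (2) The same argument yields their graph recovery guarantee for the KL estimator. (3) We obtain explicit constants and a smaller exponent in the width.

### 1.1 Related Work

Node-wise logistic regression was analyzed under incoherence conditions by Ravikumar et al. (2010). Bresler (2015) and Klivans and Meka (2017) exploited the fact that each variable stays random when all the others are fixed, and we use this fact as well. The closest earlier analysis is that of Wu et al. (2019), outlined above. Gaitonde and Mossel (2023) extended it to dependent samples and spin glasses, retaining its two steps of uniform convergence and strong convexity.

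Another line of work concentrates the gradient at the true parameter and separately bounds the empirical curvature from below. Vuffray et al. (2020) do so for interaction screening, which is a different estimator. For pseudo-likelihood in binary models, Jayakumar et al. (2024) obtain a bound of order $\lambda^4e^{8\lambda}\ln(n/\rho)/\omega^4$. We share with this line the use of Hölder's inequality on a linear term, but need no curvature step.

Our ingredients are classical. Lemma 1 is the comparison of robust and empirical risk used by Li et al. (2022), following Abadeh et al. (2015) and Cranko et al. (2020). Lemma 2 combines the Gibbs variational inequality with $\mathrm{KL}\le\chi^2$. Inverse-probability weights go back to Horvitz and Thompson (1952), and here they play a role similar to the decorrelating scores of Zhang and Zhang (2014). To our knowledge, their combination into a proof of this theorem is new.

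## 2 PRELIMINARIES

### 2.1 Notations

Let $n,k\ge2$ and $\rho\in(0,1]$. For a matrix $A$ with rows $A_{l*}$, put $\|A\|_{2,1}=\sum_l\|A_{l*}\|_2$ and $\|A\|_{\infty,\infty}=\max_{l,c}|A_{lc}|$. The standard basis vectors of $\mathbb R^k$ are $v^{(1)},\dots,v^{(k)}$. Let $\sigma(u)=1/(1+e^{-u})$ and $\ell(u)=\ln(1+e^{-u})$. We abbreviate

$$R=2\lambda\sqrt k,\qquad \delta=e^{-2\lambda}/k,\qquad L=5\ln(nk/\rho).$$

The average over all $m$ i.i.d. samples is written $\hat{\mathbb E}$.

**Fact 1** (Bernstein's inequality; Boucheron et al., 2013, Chapter 2)**.** *If $V$ is a fixed function with values in $[-1,1]$, then with probability at least $1-2e^{-L}$,*

$$|\hat{\mathbb E}V-\mathbb EV|\le\sqrt{\frac{2L\,\mathbb E[V^2]}{m}}+\frac{4L}{3m}.$$

### 2.2 Pairwise Markov Networks

**Definition 1.** *A pairwise Markov network with weights $W^{(ij)}=W^{(ji)\top}\in\mathbb R^{k\times k}$ and fields $\theta^{(i)}\in\mathbb R^k$ is the distribution on $[k]^n$ given by*

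$$P(z)\propto\exp\Big(\sum_{i<j}W^{(ij)}_{z_iz_j}+\sum_i\theta^{(i)}_{z_i}\Big).$$

*Its graph $\mathcal G$ has an edge $\{i,j\}$ exactly when $W^{(ij)}\ne0$.*

The assumptions are those of Li et al. (2022).

**Assumption 1.** *Every row and column of every $W^{(ij)}$ sums to zero.*

**Assumption 2.** *For all $i$ and $a$, $\sum_{j\ne i}\max_b|W^{(ij)}_{ab}|+|\theta^{(i)}_a|\le\lambda$. Every edge has $\|W^{(ij)}\|_{\infty,\infty}\ge\eta>0$.*

Given $Z_{-i}$, the probabilities of the values of $Z_i$ are proportional to numbers in $[e^{-\lambda},e^\lambda]$. Hence

$$\delta\le P(Z_i=a\mid Z_{-i})\le \frac{e^{2\lambda}}k,\qquad P(Z_i=a\mid Z_{-i})\le e^{2\lambda}P(Z_i=a'\mid Z_{-i}).\tag{1}$$

By averaging, (1) also holds when we condition on only some of the other variables.

Fix a node $i$ and values $\alpha\ne\beta$. Call $z$ *selected* if $z_i\in\{\alpha,\beta\}$. Its label is $y=1$ if $z_i=\alpha$ and $y=-1$ if $z_i=\beta$. Its feature matrix $X\in\{0,1\}^{n\times k}$ has $v^{(1)}$ as row $i$ and $v^{(z_l)}$ as row $l\ne i$. Definition 1 gives

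$$p(z):=P\big(Z_i=\alpha\mid Z_i\in\{\alpha,\beta\},\,Z_{-i}=z_{-i}\big)=\sigma(\langle\bar W,X\rangle),$$

where $\bar W_{i*}=(\theta^{(i)}_\alpha-\theta^{(i)}_\beta)v^{(1)}$ and $\bar W_{l*}=W^{(il)}_{\alpha*}-W^{(il)}_{\beta*}$ for $l\neq i$. By Assumption 2,

$$\sum_l\|\bar W_{l*}\|_\infty\le2\lambda,\qquad\text{so}\qquad|\langle\bar W,X\rangle|\le2\lambda\quad\text{and}\quad\|\bar W\|_{2,1}\le R.\tag{2}$$

Write $\ell_W(z)=\ell(y\langle W,X\rangle)$. Under $\mathbb E$ and $\hat{\mathbb E}$, a function defined on selected configurations is extended by zero to the others.

## 3 DISTRIBUTIONALLY ROBUST ESTIMATORS

### 3.1 The Convex Programs

Let $z^{(1)},\dots,z^{(m')}$ be the selected samples, and fix $\varepsilon_0\ge0$ and $\kappa>0$. The transport cost between selected configurations is

$$d(z,z')=2\,\#\{l\ne i:z_l\ne z'_l\}+\kappa\,\mathbb 1[y\ne y'].$$

The *Wasserstein objective*, with $\varepsilon=\varepsilon_0/\sqrt{m'}$ and $\gamma\ge0$, is

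$$\Phi(W,\gamma)=\gamma\varepsilon+\frac1{m'}\sum_{t=1}^{m'}\ \max_{z'\text{ selected}}\big[\ell_W(z')-\gamma d(z^{(t)},z')\big].\tag{3}$$

This is program (8) of Li et al. (2022), the linear programming dual of the worst-case risk. They write the inner maximum in sorted form: once the label and the number $r$ of alterable coordinates are fixed, it is best to alter the $r$ coordinates with the largest gains.

The *KL objective*, their program (9), has $\varepsilon=\varepsilon_0/m'$ and $\gamma>0$:

$$\Phi(W,\gamma)=\gamma\varepsilon+\gamma\ln\Big(\frac1{m'}\sum_{t=1}^{m'}e^{\ell_W(z^{(t)})/\gamma}\Big).\tag{4}$$

In either case, $\hat W=\hat W^{(i\alpha\beta)}$ is any minimizer of $\inf_\gamma\Phi(W,\gamma)$ subject to $\|W\|_{2,1}\le R$. If $m'=0$, it is any feasible matrix. The weights are estimated by centering and averaging:

$$\hat W^{(ij)}_{\alpha b}=\frac1k\sum_{\beta\ne\alpha}\big\langle v,\hat W^{(i\alpha\beta)}_{j*}\big\rangle,\qquad v:=v^{(b)}-\tfrac1k\mathbf 1.$$

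The estimated graph $\hat{\mathcal G}$ contains $\{i,j\}$, $i<j$, when $\|\hat W^{(ij)}\|_{\infty,\infty}\ge\eta/2$.

By Assumption 1,

$$\hat W^{(ij)}_{\alpha b}-W^{(ij)}_{\alpha b}=\frac1k\sum_{\beta\ne\alpha}\mathrm{err},\qquad \mathrm{err}:=\big\langle v,(\hat W-\bar W)_{j*}\big\rangle.\tag{5}$$

It therefore suffices to show $|\mathrm{err}|\le\omega$ for every $(i,\alpha,\beta,j,b)$. Since $\|v\|_2\le1$, this is automatic when $\omega\ge2R$.

### 3.2 The Cost of Robustness

Define $\bar\varepsilon=\varepsilon_0\max\{1,1/(\kappa\sqrt k)\}$ for the Wasserstein estimator and $\bar\varepsilon=\sqrt{\varepsilon_0}$ for the KL estimator. Both estimators fit the data almost as well as the true parameter does.

**Lemma 1.** *For every data set, $\hat{\mathbb E}[\ell_{\hat W}-\ell_{\bar W}]\le R\bar\varepsilon\sqrt{m'}/m$.*

Complete proofs of all statements are in the supplementary material.

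## 4 THEORETICAL GUARANTEES

We start from a family of affine lower bounds on the logistic loss, indexed by a free parameter $q$.

**Lemma 2.** *Let $u,u'\in\mathbb R$, $y\in\{-1,1\}$, $Y=(1+y)/2$ and $p=\sigma(u)$. For every $q\in(0,1)$,*

$$\ell(yu')-\ell(yu)\ge(q-Y)(u'-u)-\frac{(q-p)^2}{p(1-p)}.$$

A suitable choice of $q$ turns Lemma 1 into a bound on the weights.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $\omega>0$, and consider either estimator. If*

$$m\ge576\,\lambda^2k^4e^{6\lambda}\,\big(e^{2\lambda}\bar\varepsilon^2+L\big)\,\frac{\max\{16,\omega^2\}}{\omega^4},$$

*then with probability at least $1-\rho$,*

$$\|\hat W^{(ij)}-W^{(ij)}\|_{\infty,\infty}\le\omega\qquad\text{for all }i\ne j.\tag{6}$$

The idea is to take $q=p+\tau h$, where $h$ is $v_{z_j}$ times an inverse-probability weight. The weight turns the expectation over $z_j$ into a plain sum. Because $\sum_cv_c=0$, everything in the linear term that does not depend on $z_j$ cancels. The lower bound then has expectation at least a fixed multiple of $\tau\cdot\mathrm{err}-2\tau^2$, and Lemma 1 forces this quantity to be small.

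**Theorem 1** (Theorem 3 of Li et al., 2022)**.** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, and consider the Wasserstein estimator. For every $\omega>0$ and $\rho\in(0,1]$, if*

$$m\ge C\,\frac{\lambda^2k^4e^{14\lambda}\big(\bar\varepsilon^2+\ln\frac{nk}\rho\big)}{\omega^4},\tag{7}$$

*then (6) holds with probability at least $1-\rho$. If $\omega<\eta/2$, then $\hat{\mathcal G}=\mathcal G$ on this event. In particular, (7) with $\omega=\eta/3$ suffices to recover the graph.*

**The range of $\omega$.** Theorem 1 follows immediately from Proposition 1 when $\omega\le2000e^{3\lambda}$. This includes every tolerance of statistical interest, since the zero matrix already has error at most $\lambda$. Larger tolerances are part of the original statement, so we treat them in Appendix C.

That appendix has no counterpart in the original argument, which does not reach such tolerances. The original argument bounds a mean squared distance between sigmoids by a quantity of order $\omega^2e^{-6\lambda}/k$. An arbitrarily large error in one entry produces a distance of at most $e^{2\lambda}/k$, so the bound cannot exclude it when $\omega\gg e^{4\lambda}$.

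**The role of $\kappa$.** The original statement suppresses $\kappa$. Its proof uses $2\lambda\sqrt k$ as a Lipschitz constant for $\ell_{\bar W}$, which is justified when $\kappa\ge1/\sqrt k$. In that case $\bar\varepsilon=\varepsilon_0$, and (7) is exactly the original bound. For any other fixed $\kappa$ we have $\bar\varepsilon\le\varepsilon_0/\kappa$, so only the constant changes.

Some dependence on $\kappa$ is necessary. If $\kappa\le2\varepsilon$, averaging over the two labels in (3) gives $\Phi\ge\ln2=\Phi(0,0)$, so the zero matrix is a minimizer whatever the data.

Finally, $\eta\le\lambda$ whenever the graph has an edge. Proposition 1 with $\omega=\eta/3$ therefore gives the guarantee of Theorem 4 of Li et al. (2022).

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\eta\le\lambda$. Given $O\big(\lambda^2k^4e^{14\lambda}(\varepsilon_0+\ln\frac{nk}\rho)/\eta^4\big)$ samples, the KL estimator satisfies (6) with $\omega=\eta/3$, and hence $\hat{\mathcal G}=\mathcal G$, with probability at least $1-\rho$.*

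## 5 DISCUSSION AND CONCLUSION

We bounded the error of each weight by testing the empirical loss against an affine function. This replaces both the uniform convergence of the loss and the passage from risk to parameters.

Proposition 1 uses the estimator only through the norm constraint and Lemma 1. It therefore applies to approximate minimizers and to other ambiguity sets whenever that inequality holds. With $\varepsilon_0=0$ and $\omega\le4$, it shows that the estimator of Wu et al. (2019) needs only $O(\lambda^2k^4e^{6\lambda}\ln(nk/\rho)/\omega^4)$ samples. We do not claim that these exponents are optimal. As in the original theorem, the samples are assumed to be uncontaminated.

# Supplementary Material

## A TECHNICAL PROOFS IN SECTION 3

**Proof of Lemma 1.** The case $m'=0$ is trivial. Otherwise let $\hat{\mathcal L}(W)$ be the average of $\ell_W$ over the selected samples. Then $\Phi(W,\gamma)\ge\hat{\mathcal L}(W)$, by taking $z'=z^{(t)}$ in (3) or by Jensen's inequality in (4). Since $\bar W$ is feasible, $\hat{\mathcal L}(\hat W)\le\inf_\gamma\Phi(\bar W,\gamma)$. It remains to bound this infimum by $\hat{\mathcal L}(\bar W)+R\bar\varepsilon/\sqrt{m'}$.

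By (2), the values of $\ell_{\bar W}$ lie in an interval of length $\ell(-2\lambda)-\ell(2\lambda)=2\lambda$.

In (3), take $\gamma=2\lambda\max\{1,1/\kappa\}$. Every move then costs at least $2\lambda$, so each maximum is attained at $z'=z^{(t)}$. Thus $\Phi(\bar W,\gamma)-\hat{\mathcal L}(\bar W)=\gamma\varepsilon\le R\bar\varepsilon/\sqrt{m'}$.

For (4), Hoeffding's lemma states that $\ln\mathbb Ee^{sV}\le s\mathbb EV+s^2\lambda^2/2$ when $V$ lies in an interval of length $2\lambda$. Hence $\Phi(\bar W,\gamma)-\hat{\mathcal L}(\bar W)\le\gamma\varepsilon+\lambda^2/(2\gamma)$. The infimum of the right side is $\lambda\sqrt{2\varepsilon}\le R\bar\varepsilon/\sqrt{m'}$. □

## B TECHNICAL PROOFS IN SECTION 4

**Proof of Lemma 2.** Put $x=u'-u$. Since $\ell(yu)=\ln(1+e^u)-Yu$, the left side equals $\ln(pe^x+1-p)-Yx$. By Jensen's inequality and $\ln a\ge1-1/a$,

$$\ln(pe^x+1-p)\ \ge\ q\ln\frac{pe^x}{q}+(1-q)\ln\frac{1-p}{1-q}\ \ge\ qx-\frac{(q-p)^2}{p(1-p)}.\qquad\square$$

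**Proof of Proposition 1.** By (5) we may assume $\omega<2R$. Fix $(i,\alpha,\beta,j,b)$ and one of the two numbers $\tau=\pm\min\{1,\omega/4\}$. With $\Lambda=e^{2\lambda}\bar\varepsilon^2+L$, the hypothesis reads

$$m\ge\frac{144R^2\Lambda}{\delta^3\tau^2\omega^2}.\tag{8}$$

*Step 1: the affine lower bound.* Write $c=z_j$, and let $r$ collect the coordinates other than $i$ and $j$. Let $P_a(c,r)$ be the probability of the configuration with these coordinates and $z_i=a$, so that $p=P_\alpha/(P_\alpha+P_\beta)$. Put

$$g=\min\{p,1-p\},\qquad w(r)=\sum_c\min\{P_\alpha(c,r),P_\beta(c,r)\},\qquad\mu=\sum_rw(r)=\mathbb Eg.$$

Applying (1) at node $i$ gives $\mu\ge\delta$. Applying it at node $j$ gives

$$P_a(c,r)\ge\delta\sum_{c'}P_a(c',r)\ge\delta w(r)\qquad\text{for }a\in\{\alpha,\beta\}.\tag{9}$$

On selected configurations define

$$h=\frac{\delta\,w(r)\,v_c}{P_\alpha(c,r)+P_\beta(c,r)},\qquad G=(p+\tau h-Y)X,\qquad\chi=\frac{h^2}{p(1-p)}.$$

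By (9) and $|v_c|<1$, we have $|h|<g$. Hence $p+\tau h\in(0,1)$ and $\chi\le1$. Lemma 2 gives, for every matrix $\Delta$,

$$\ell_{\bar W+\Delta}-\ell_{\bar W}\ge\langle G,\Delta\rangle-\tau^2\chi.\tag{10}$$

Given selection and $(c,r)$, the variable $Y$ has mean $p$. Moreover, $\langle X,\Delta\rangle$ is $\Delta_{jc}$ plus a function of $r$, and $\sum_cv_c=0$. Therefore

$$\langle\mathbb EG,\Delta\rangle=\tau\delta\sum_rw(r)\sum_cv_c\langle X,\Delta\rangle=\tau\delta\mu\,\langle v,\Delta_{j*}\rangle.\tag{11}$$

By (9) and $\|v\|_2\le1$,

$$\mathbb E\chi=\sum_{c,r}\delta^2w(r)^2v_c^2\Big(\frac1{P_\alpha}+\frac1{P_\beta}\Big)\le2\delta\mu.\tag{12}$$

*Step 2: concentration of the coefficients.* Let $V$ be $g$, $\chi$, or a row of $G$. Its entries lie in $[-1,1]$, and $\mathbb E\|V\|_2^2\le\mu$. For $g$ this follows from $g^2\le g$, and for $\chi$ from (12) and $2\delta\le1$. For a row of $G$,

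$$\mathbb E\|V\|_2^2=\mathbb E\big[p(1-p)+\tau^2h^2\big]\le\mathbb E\big[g(1-g)+g^2\big]=\mu.$$

From (8), $\omega<2R$ and $\mu\ge\delta$, we get $m\ge36L/\delta^3\ge9kL/\mu$. Applying Fact 1 to each entry of $V$ thus yields

$$\|\hat{\mathbb E}V-\mathbb EV\|_2\le\sqrt{\frac{2\mu L}m}+\frac{4\sqrt k\,L}{3m}\le2\sqrt{\frac{\mu L}m}\le\mu.\tag{13}$$

There are at most $2n^2k^3$ choices of $(i,\alpha,\beta,j,b,\tau)$, each with $nk+2\le2nk$ entries. So (13) holds for all of them except with probability $8n^3k^4e^{-L}\le\rho$. Assume it does.

*Step 3: conclusion.* On selected samples $g\ge e^{-2\lambda}/2$ by (2), while $\hat{\mathbb E}g\le2\mu$ by (13). Hence $m'\le4e^{2\lambda}\mu m$.

Take $\Delta=\hat W-\bar W$, so that $\|\Delta\|_{2,1}\le2R$, and give $\tau$ the sign of $\mathrm{err}$. Average (10) over the samples and apply Lemma 1 and (11)–(13):

$$2Re^\lambda\bar\varepsilon\sqrt{\frac\mu m}\ \ge\ \hat{\mathbb E}[\ell_{\hat W}-\ell_{\bar W}]\ \ge\ |\tau|\delta\mu\,|\mathrm{err}|-2\tau^2\delta\mu-(2R+\tau^2)\cdot2\sqrt{\frac{\mu L}m}.$$

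Since $\tau^2\le\omega/4\le R/2$, the Cauchy–Schwarz inequality, $\mu\ge\delta$ and (8) give

$$|\mathrm{err}|\le2|\tau|+\frac{R\,(2e^\lambda\bar\varepsilon+5\sqrt L)}{|\tau|\delta\sqrt{\mu m}}\le\frac\omega2+\frac{6R}{|\tau|}\sqrt{\frac{\Lambda}{\delta^3m}}\le\omega.\qquad\square$$

**Proof of Theorem 1.** If $\omega\le2000e^{3\lambda}$, then $\max\{16,\omega^2\}\le2000^2e^{6\lambda}$. So (7) implies the hypothesis of Proposition 1 when $C$ is large enough. If $\omega\ge2R$, then (6) is automatic. Lemma 3 below covers any remaining $\omega$.

If (6) holds with $\omega<\eta/2$, then $\|\hat W^{(ij)}\|_{\infty,\infty}$ is above $\eta/2$ on edges and below $\eta/2$ on non-edges. Hence $\hat{\mathcal G}=\mathcal G$. □

## C TOLERANCES EXPONENTIALLY LARGE IN THE WIDTH

**Lemma 3.** *Let $2000e^{3\lambda}<\omega<2R$, and let (7) hold with $C$ large enough. Then the Wasserstein estimator satisfies (6) with probability at least $1-\rho$.*

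*Proof.* Put $B=\omega/30$ and $H=8e^{2\lambda}$, so that $B\ge2(1+H)$. We show that $|\hat W_{lc}|\le10B$ for all $l\ne i$ and all $c$, because shrinking a larger entry would lower the objective. This suffices, since it gives $|\mathrm{err}|\le20B+2\lambda\le\omega$.

*Step 1: most samples meet only small weights.* Let $\zeta=L/(m\delta^2)$. From (7) and $\omega<2R$,

$$R^2\zeta\le320e^{-2\lambda}\omega^2/C,\qquad\zeta\le1280/C\le1/12.$$

Let $N(T)$ count the samples in a set $T$. There are at most $(nk)^3$ sets defined by fixing one, two or three coordinates. By Fact 1, with probability at least $1-\rho$, all of them satisfy $|N(T)-mP(T)|\le mP(T)/2+3L$. Assume this event, and fix $(i,\alpha,\beta)$.

Let $T$ be $\{z_i=a\}$ or $\{z_i=a,z_j=b\}$, with $a\in\{\alpha,\beta\}$. Then $P(T)\ge\delta^2$, so $mP(T)/4\le N(T)\le2mP(T)$. By (1), exchanging $\alpha$ and $\beta$ changes $N(T)$ by a factor of at most $H$. Also by (1), each value of a coordinate not fixed by $T$ has frequency at most $6e^{2\lambda}/k+12\zeta$ among the samples in $T$.

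Let $A_T(z)=\sum_l|\hat W_{lz_l}|$, summed over the coordinates not fixed by $T$. By Minkowski's inequality, its mean square over the samples in $T$ is at most

$$R^2\Big(\frac{6e^{2\lambda}}k+12\zeta\Big)\le\Big(\frac{24}{2000^2}+\frac{3840}C\Big)e^{-2\lambda}\omega^2\le\frac{B^2}{8H}.$$

Call a sample *typical for $T$* if it lies in $T$ and has $A_T\le B$. By Markov's inequality, at most a fraction $1/(8H)$ of the samples in $T$ are not typical.

*Step 2: transport is expensive.* The function $\Phi(\hat W,\cdot)$ is piecewise linear and nonnegative, so it has a minimizer $\gamma$. Let $\varphi_t\ge0$ be the $t$-th maximum in (3) at $(\hat W,\gamma)$. Then $\sum_t\varphi_t\le m'\Phi(0,0)\le m'$.

For each $a\in\{\alpha,\beta\}$, at least $m'/(2+2H)$ samples are typical for $\{z_i=a\}$, so one of them has $\varphi_t\le B$. Overwrite any set $S\not\ni i$ of its coordinates by arbitrary values $c_l$, and use the result as $z'$ in (3). Since $\ell(u)\ge-u$, the two choices of $a$ together give

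$$\Big|\hat W_{i1}+\sum_{l\in S}\hat W_{lc_l}\Big|\le2\gamma|S|+2B.\tag{14}$$

*Step 3: shrinking the largest entry.* Suppose that $M=\max_{l\ne i,\,c}|\hat W_{lc}|>10B$, attained at $(j,b)$. Negating $\hat W$ and all labels if necessary, assume $\hat W_{jb}=M$. Taking $S=\emptyset$ and $S=\{j\}$ in (14) gives $2\gamma\ge M-4B>6B$.

Decrease $\hat W_{jb}$ at unit speed with $\gamma$ fixed. This preserves feasibility. For a candidate $z'$ in (3), put $u'=\langle\hat W,X'\rangle$. Its value changes at rate $0$ if $z'_j\ne b$. If $z'_j=b$, the rate is $-\sigma(u')$ for $y'=-1$ and $\sigma(-u')$ for $y'=1$. The one-sided rate of $\varphi_t$ is the largest rate among its maximizers, and is at most $1$.

For a sample with $z_j\ne b$, no maximizer has $z'_j=b$ and $y'=1$. Indeed, restoring $z_j$ would save $2\gamma$ without lowering the loss. Such samples therefore have rate at most $0$.

Next take a sample typical for $\{z_i=a,z_j=b\}$, and let $S$ be the set of coordinates other than $i$ that $z'$ changes. By (14):

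- If $j\in S$, then $|u'|\le2\gamma|S|+3B$, so the value of $z'$ is below $4B$.
- If $j\notin S$, then $u'>7B-2\gamma|S|$. If moreover $y'=1$, the value is at most $\ln(e^{-2\gamma|S|}+e^{-7B})$. This is below $1$, and it is negative unless $S=\emptyset$.

If the sample has label $-1$, leaving it unchanged has value above $7B$. Every maximizer then has $z'_j=b$, $y'=-1$ and $u'>0$, so the rate is at most $-1/2$.

If it has label $1$, then since $\varphi_t\ge0$, a maximizer with positive rate must be the unchanged sample. The rate is then at most $e^{-7B}\le1/(8H)$.

Let $N_\pm$ count the selected samples with $z_j=b$ and label $\pm1$. By Step 1, $N_->0$ and $N_+\le HN_-$. Charging rate $1$ to each of these samples that is not typical, the rate of $\sum_t\varphi_t$ is at most

$$-\frac12\cdot\frac78N_-+\frac18N_-+\frac{2N_+}{8H}\le-\frac{N_-}{16}<0.$$

This contradicts the optimality of $\hat W$. □
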